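\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\theoremstyle{plain} \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}
\def\one{\mathbf 1}
\def\F{\mathcal F}

\begin{document}

\title[Which manifolds are loci of global minima?]{Which manifolds are loci of global minima of overparameterized neural networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cooper proved that for generic labels, the parameters at which a smooth neural network with $n$ parameters fits $d<n$ data points form a manifold $M$ of dimension $n-d$. We determine which manifolds arise, up to diffeomorphism, for the activations tanh, sigmoid, softplus and smooLU. Every component of $M$ is stably parallelizable and is the interior of a compact manifold with boundary, and there is no other restriction. Given any manifold $X$ with these two properties, we construct data on which a fully connected network with just two hidden neurons has exactly one copy of $X$ for each symmetry of the network, and no other global minima. This holds for an open set of labels, and also at every larger width. In particular $M$ can be a union of exotic spheres, its components can have any finite homotopy type, and it can be compact with $n/d$ arbitrarily large.
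\end{abstract}

\maketitle

\section{Introduction}

A neural network with more parameters than data points usually fits its data in many ways. Cooper \cite{cooper} made this precise. If the activation is smooth, then for almost all labels the zero set $M$ of the loss is a smooth, possibly empty, manifold of dimension $n-d$, where $n$ counts parameters and $d$ counts data points. That theorem settles what $M$ looks like locally. Here we ask for its converse: which manifolds can $M$ be?

The cases that are understood suggest a short list. Networks wider than the size of the data set have, under suitable hypotheses, connected and unbounded sublevel sets \cite{nguyen, nguyen2}, and an affine line of global minima passes through each global minimum \cite{cooper2}. The parameters that reproduce a narrower teacher network on all inputs form, for suitable activations, a union of affine subspaces \cite{simsek, zhang}. One might expect a network with two hidden neurons to allow even less variety.

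In fact two hidden neurons produce every manifold that any feedforward network can produce. For tanh, sigmoid, softplus and Cooper's smooLU, we prove that \emph{a connected manifold of positive dimension is a component of some generic $M$ if and only if it is stably parallelizable and is the interior of a compact manifold with boundary}. Moreover, the data can be chosen so that all of $M$, modulo the finite symmetry group of the network, is the given manifold. So every closed orientable $3$-manifold occurs, as does every exotic sphere, while $\mathbb{CP}^2$ never does.

The closest results we know for neural networks are those of Abrahamsen, Kleist and Miltzow \cite{akm} and Bertschinger et al.\ \cite{bert}, who encode polynomial equations in training problems. The latter treat fully connected ReLU networks, and prove $\exists\R$-completeness and that exact fits may require algebraic numbers of any degree. Their width grows with the instance, and they do not address generic labels or the diffeomorphism type of $M$. Czarnecki et al.\ \cite{patterns} find approximations of arbitrary patterns in low-dimensional slices of the loss of large networks, which does not determine $M$. Our general strategy, computing polynomials by geometric gadgets, comes from the universality theorem for planar linkages of Kapovich and Millson \cite{km}, which goes back to Kempe and Thurston. Kourganoff \cite{kourganoff} realized interiors of compact manifolds by linkages in the Minkowski plane. Our setting adds three requirements. The equations must be independent at every solution. No weight may be frozen or shared. Finally, we must control all solutions, including any that could come in from infinity when the labels move.

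In Section \ref{general} we derive the two necessary conditions, for any architecture. In Section \ref{systems} we freeze some weights of a one-hidden-layer network, and show that the remaining weights can be made to sweep out any manifold satisfying these conditions. In Section \ref{shallow} we show that the data can do the freezing, and deduce our main result, Theorem \ref{main}.

\subsection{Assumptions}
Throughout, the activation $\sigma$ is sigmoid, softplus or smooLU:
$$
\frac{1}{1+e^{-t}}, \qquad \log(1+e^t), \qquad
\begin{cases} 0, & t\le 0,\\ te^{-1/t}, & t>0.\end{cases}
$$
A tanh network is a sigmoid network after a linear change of parameters, so our theorems cover tanh as well. In all three cases $\sigma$ is smooth and nonnegative, and $\sigma'$ is bounded. On the interval $J=\{\sigma>0\}$ it is analytic with $\sigma'>0$, and both $\sigma$ and $\sigma'$ tend to $0$ at the left end of $J$.

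Manifolds are smooth and of pure dimension, and need not be connected. \emph{Definable} means definable in the real exponential field, which is o-minimal \cite{wilkie}. Our activations are definable. We use the following standard facts \cite{vdd}. The number of components of a definable set is finite, and is bounded in definable families. A definable subset of $\R^N$ has dimension less than $N$ exactly when it has empty interior, and the topological boundary of a definable set always does. Dimension is unchanged by closure and is not increased by definable maps. The dimension of a definable family is at most that of its base plus the largest dimension of a fiber.

\section{Topology of $M$ - general case}\label{general}

\subsection{Two obstructions}
Consider a feedforward network $f_\theta:\R^p\to\R$ of any architecture, with $\theta\in\R^n$, and data $(x_i\to y_i)$ for $1\le i\le d$. Put
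$$
H(\theta)=(f_\theta(x_1),\dots,f_\theta(x_d)),\qquad L=|H-y|^2,\qquad M=L^{-1}(0).
$$
We call the labels $y$ \emph{regular} if $y$ is a regular value of $H$. This is the genericity condition of \cite{cooper}, and by Sard's theorem it holds for almost all $y$.

A manifold $X$ is \emph{stably parallelizable} if the sum of $TX$ and some trivial bundle is trivial. It is \emph{tame} if it is diffeomorphic to the interior of a compact manifold with possibly empty boundary.

\begin{proposition}\label{necessary}
For regular labels, every union $X$ of components of $M$ is stably parallelizable and tame.
\end{proposition}

\begin{proof}
The derivative $DH$ trivializes the normal bundle of $X$ in $\R^n$, so $TX\oplus\R^d$ is trivial. The function $|\theta|^2$ is proper on $M$. Its critical values form a definable set of measure zero, so there are finitely many. Hence for large $R$ the set $X\cap\{|\theta|\ge R\}$ is a product with $[R,\infty)$, and $X$ is diffeomorphic to the interior of $X\cap\{|\theta|\le R\}$.
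\end{proof}

\subsection{Stability of regular zero sets}
We will often replace equations by nearby ones. We record the standard fact that permits this, in a form that allows noncompact zero sets.

\begin{lemma}\label{stability}
Let $\Psi_0,\Psi_1:\R^N\to\R^{N'}$ be smooth, let $\Lambda\subset\R^N$ be closed, and put $Z_i=\Lambda\cap\Psi_i^{-1}(0)$. Suppose that for some $\epsilon>0$, every point of $\Lambda$ with $|\Psi_0|\le\epsilon$ is an interior point at which $D\Psi_0$ is onto, with singular values at least $2\epsilon$.
\begin{enumerate}
\item[(a)] If $\Psi_1-\Psi_0$ and its derivative have norm at most $\epsilon$ on $\Lambda$, then $D\Psi_1$ is onto along $Z_1$, and $Z_1\cong Z_0$.
\item[(b)] If $\Lambda$ is compact and $\Psi_1$ is sufficiently $C^1$-close to $\Psi_0$ on $\Lambda$, then $Z_1$ is the image of an embedding of $Z_0$ that is $C^1$-close to the inclusion. If moreover $u:\R^N\to\R$ is a fixed smooth function and $0$ is a regular value of $u|_{Z_0}$, then the same holds on $Z_1$, and $Z_1\cap\{u<0\}\cong Z_0\cap\{u<0\}$.
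\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Psi_\tau=\Psi_0+\tau(\Psi_1-\Psi_0)$. Its zeros in $\Lambda\times[0,1]$ form a closed submanifold of $\R^N\times[0,1]$. The vector field $\partial_\tau-(D\Psi_\tau)^+(\Psi_1-\Psi_0)$, where $+$ denotes the pseudoinverse, is tangent to this submanifold and bounded on it. Its flow proves (a).

For (b), apply the implicit function theorem on the normal discs of $Z_0$. The pullback of $u|_{Z_1}$ is $C^1$-close to $u|_{Z_0}$. So $0$ stays a regular value along the segment joining these functions, and their sublevel sets are isotopic.
\end{proof}

For compact $\Lambda$, the hypothesis just says that $Z_0$ lies in the interior of $\Lambda$ and that $D\Psi_0$ is onto along $Z_0$.

\section{A layer of fixed width can cut out manifolds}\label{systems}

\subsection{Systems of equations}
Fix $h\ge2$ and $s_1,\dots,s_h\in J$, and set
$$
\phi_j(t)=\frac{\sigma(s_j+t)}{\sigma(s_j)},\qquad \Phi(z)=\sum_{j=1}^h\phi_j(z_j)\quad (z\in\R^h).
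$$
Our unknowns are vectors $P^1,\dots,P^q\in\R^h$. An \emph{expression} is a vector
$$
E=z+\xi_1P^1+\dots+\xi_qP^q
$$
with constants $z\in\R^h$ and $\xi_l\in\R$. Thus $\Phi(E)$ is the output, at the input $(z,\xi)$, of a network of width $h$ in which only the weights attached to $\xi$ are free. We write $\one=(1,\dots,1)$ and $e_j$ for the standard basis vectors. Inequalities between vectors are coordinatewise.

\begin{definition}
A \emph{network equation} has the form $\Phi(E)=r$ with $r\in\R$. A \emph{linear equation} has the form $E_j=0$. A \emph{mixed system} is a finite list of equations of both kinds, and a \emph{network system} has only the first kind. A system is \emph{regular} if its Jacobian is onto at every solution. To \emph{extend} a system is to add unknowns and equations.

A \emph{perturbation} of a network system changes the constants $z$ and $r$ in each equation, and multiplies each $\phi_j$ by a constant near $1$. The $\xi_l$ stay fixed. The system is \emph{bounded} if the solutions of all small perturbations lie in one compact set. It is \emph{stable} if all small perturbations, including the trivial one, are regular and have diffeomorphic solution sets.
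\end{definition}

A bounded regular network system is stable, by Lemma \ref{stability}. The goal of this section is the following.

\begin{proposition}\label{realize}
Every tame stably parallelizable manifold is diffeomorphic to the solution set of a stable network system.
\end{proposition}

{\bf Heuristic:} From far away, the hypersurface $\Phi=1$ looks like the boundary of the negative orthant. Its nearly flat faces imitate linear equations, and its rounded corner supplies the curvature needed to square a number. Together these compute polynomials approximately, which is enough for a regular zero set. Since the hypersurface lies inside the orthant, each equation also gives an inequality, and we use these inequalities to rule out distant solutions.

\medskip

The proof uses three devices. The first is the inequality just mentioned. Since $\phi_j\ge0$ and $\phi_j(t)>1$ for $t>0$,
\begin{equation}\label{bound}
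\Phi(E)=1 \text{ implies } E\le0, \text{ and its small perturbations imply } E<\one.
\end{equation}

Second, to \emph{soften} the linear equation $E_j=0$ is to replace it by
$$
\Phi\big(E-R(\one-e_j)\big)=1
$$
with $R$ large. As $R\to\infty$ the left side tends to $\phi_j(E_j)$ in $C^1$, uniformly on sets where $E$ is bounded above. The limit equation $\phi_j(E_j)=1$ is equivalent to $E_j=0$, and $\phi_j'(0)>0$, so we identify the two.

Third, fix $K$ with $\kappa=1-\sum_{j\ge3}\phi_j(-K)>0$. We write $Q\in\Gamma$ for the $h-1$ equations
$$
\Phi(Q)=1,\qquad Q_j=-K\quad(j\ge3).
$$
They cut out regularly the plane curve $\Gamma$ given by $\phi_1(Q_1)+\phi_2(Q_2)=\kappa$. Define $a$ by $\phi_1(a)=\kappa$. Then $\Gamma$ has no point with $Q_1>a$. Over $Q_1<a$ it is a smooth graph $Q_2=g(Q_1)$, on which $\phi_2'(Q_2)>0$. For $u=E_1$, the \emph{test} $T(u)$ consists of a new unknown $Q$ and the equations
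$$
Q\in\Gamma,\qquad Q_1=a+u.
$$
It has no solution if $u>0$. If $u<0$ it has exactly one, which is nondegenerate, meaning that the Jacobian in $Q$ is invertible. Permuting coordinates gives a test for any $u=E_j$.

\subsection{Imposing an inequality}

\begin{lemma}\label{cut}
Let a bounded regular network system have solution set $Z$, and let $u=E_j$ be such that $0$ is a regular value of $u|_Z$. Then the system extends to a stable network system with solution set diffeomorphic to $Z\cap\{u<0\}$. If $u$ has no zero on $Z$, the extension is bounded.
\end{lemma}

\begin{proof}
We may take $j=1$. Add $T(u)$ and soften its linear equations. Let $B$ be a closed ball whose interior contains the solutions of all small perturbations of the original system. By \eqref{bound}, the solutions $(P,Q)$ of the extension and of its small perturbations lie in $\Lambda=B\times(-\infty,1]^h$.

Let $\Psi_0=0$ be the limit system at $R=\infty$. Both $\Psi_0$ and $D\Psi_0$ extend continuously to the compact space $\overline\Lambda=B\times[-\infty,1]^h$. The zeros of $\Psi_0$ there are given by $P\in Z$, $Q_1=a+u$, $Q_j=-K$ for $j\ge3$, and
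\begin{equation}\label{cuteq}
\phi_1(a+u(P))+\phi_2(Q_2)=\kappa.
\end{equation}
None lies in the closure of $\partial\Lambda$. We claim that $D\Psi_0$ is onto at each of them. If $u<0$, this holds because the test is nondegenerate. If $u=0$, then $\phi_2'(Q_2)=0$, and the $h$ new rows span the differentials of $u,Q_1,Q_3,\dots,Q_h$. These are independent on $TZ\oplus\R^h$, because $0$ is a regular value of $u|_Z$. By compactness of $\overline\Lambda$, the hypothesis of Lemma \ref{stability} holds for some $\epsilon$.

All expressions in the system are bounded above on $\Lambda$. Also $\phi_j$ and $\phi_j'$ are bounded and uniformly continuous on each half-line $(-\infty,t]$. So for large $R$, the extension and its small perturbations are uniformly $C^1$-close to $\Psi_0$ on $\Lambda$. Hence the extension is stable, with solution set diffeomorphic to the set $Z^*\subset Z\times\R$ of solutions $(P,Q_2)$ of \eqref{cuteq}. If $u$ has no zero on $Z$, then $\Psi_0$ has no zero in $\overline\Lambda\setminus\Lambda$, and so the extension is bounded.

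The part of $Z^*$ where $\phi_2(Q_2)>0$ is a graph over $Z\cap\{u<0\}$. For sigmoid and softplus this is all of $Z^*$. For smooLU it is the part where $Q_2>-s_2$. In that case take $t_1$ slightly larger than $-s_2$. On $Z^*\cap\{Q_2<t_1\}$ the function $u$ is close to $0$, so $Q_2$ is a proper submersion from this set to $(-\infty,t_1)$. The set is therefore a product. Shrinking $(-\infty,t_1)$ onto $(-s_2,t_1)$, by a diffeomorphism that is the identity near $t_1$, identifies $Z^*$ with the graph.
\end{proof}

\subsection{Removing linear equations}
Softening a general mixed system can create new solutions far from the origin. To prevent this we use the equations
\begin{equation}\label{fence}
\Phi(z+Q)=1,\qquad \Phi(z-Q)=1.
\end{equation}

\begin{lemma}\label{midpoint}
Let $z=(z_1,z_2,-K,\dots,-K)$. For almost all $(z_1,z_2)$ with both coordinates sufficiently negative, the equations \eqref{fence} together with $Q_j=0$ for $j\ge3$ form a regular system that has a solution.
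\end{lemma}

\begin{proof}
Solutions correspond to pairs of points of $\Gamma$ with midpoint $z$. Sard's theorem for the midpoint map $\Gamma\times\Gamma\to\R^2$ gives regularity. For existence, fix $w$ on the graph of $g$. If $z_1$ and $z_2$ are sufficiently negative, then $\Phi(2z-w)<1$. As $w$ slides along the graph with $w_1\to-\infty$, eventually $\Phi(2z-w)>1$. So at some point $2z-w\in\Gamma$.
\end{proof}

\begin{lemma}\label{soften}
Let a regular mixed system have compact solution set $Z$. Then its network equations extend to a bounded regular network system whose solution set projects diffeomorphically onto a submanifold as $C^1$-close to $Z$ as we wish.
\end{lemma}

\begin{proof}
Take $z$ as in Lemma \ref{midpoint} and soften the equations $Q_j=0$. By \eqref{bound}, the equations \eqref{fence} and their small perturbations force $|Q_j|<1-z_j$, whatever $R$ is. So for large $R$, Lemma \ref{stability} gives a bounded regular network system with a finite nonempty solution set.

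If there is more than one solution, then some coordinate of some unknown, minus a suitable constant, takes both signs on the solutions and never vanishes. Lemma \ref{cut} then lowers the number of solutions without making it zero. Repeating, we reach a bounded regular network system $\F$ that contains \eqref{fence} and has exactly one solution.

For an unknown $P^l$ of the given mixed system, let $\F(\epsilon P^l)$ be a copy of $\F$ in fresh unknowns, with $z$ replaced by $z+\epsilon P^l$ in the two equations \eqref{fence}. Let $B$ be a closed ball with $Z$ in its interior. For small $|\epsilon|$, this copy and its small perturbations have two properties.
\begin{enumerate}
\item[(i)] They force $z+\epsilon P^l<\one$. This follows by averaging the two inequalities given by \eqref{bound}.
\item[(ii)] For $P\in B$ they have a unique solution in the fresh unknowns, which is nondegenerate and lies in a fixed compact set. Indeed, for such $P$ they are small perturbations of $\F$.
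\end{enumerate}

Add $\F(\epsilon P^l)$ and $\F(-\epsilon P^l)$ for every $l$. By (i), $P$ is now confined to a compact box $\Lambda$, which we may take to contain $B$. Only now do we soften the linear equations of the given system. Apply Lemma \ref{stability} on $\Lambda$. For large $R$, the softened equations and their small perturbations cut out regularly in $\Lambda$ a submanifold that is $C^1$-close to $Z$, and so lies in $B$. By (ii) the fresh unknowns are smooth bounded functions on this submanifold. The full Jacobian is block triangular with surjective diagonal blocks, so it is onto.
\end{proof}

\begin{corollary}\label{isolate}
If the Jacobian of a network system is onto at one solution, then the system extends to a stable network system with exactly one solution.
\end{corollary}

\begin{proof}
Call the solution $\bar P$. Add linear equations $P^l_j=\bar P^l_j$ until the Jacobian at $\bar P$ is invertible. Then $\bar P$ is the only solution in some closed cube of radius $\delta$ about it. Add the tests $T(\pm(P^l_j-\bar P^l_j)-\delta)$ for all $l$ and $j$. The result is a regular mixed system with one solution, and Lemma \ref{soften} applies.
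\end{proof}

\subsection{Computing polynomials}
Call a quantity of the form $E_1$ a \emph{scalar}. Affine combinations of scalars are scalars. We now show how to square a scalar approximately.

On the interval $\{t<a:\phi_1(t)>0\}$ we have $g'(t)=-\phi_1'(t)/\phi_2'(g(t))<0$, and $g'$ tends to $0$ at the left end. So the interval contains a point $\alpha$ with $\gamma=-g''(\alpha)/g'(\alpha)\ne0$. The \emph{gate} with scalar input $v$ consists of new unknowns $Q,Q'$ and the equations
$$
Q\in\Gamma,\qquad Q'\in\Gamma,\qquad Q_1=\alpha+\epsilon v,\qquad Q_2+Q_2'=2g(\alpha).
$$
Each $\phi_j$ is injective where it is positive. So when $\epsilon v$ is small, the gate has exactly one solution, and it is nondegenerate. Taylor expansion of $g(Q_1)+g(Q_1')=2g(\alpha)$ gives
$$
Q_1+Q_1'-2\alpha=\gamma\,(\epsilon v)^2+O\big((\epsilon v)^3\big),
$$
where the left side is a smooth function of $\epsilon v$. The \emph{output} of the gate is the scalar $(Q_1+Q_1'-2\alpha)/(\gamma\epsilon^2)$. As $\epsilon\to0$ it tends to $v^2$ in $C^1$ on bounded sets.

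\begin{proof}[Proof of Proposition \ref{realize}]
Let $X$ be the interior of a compact $k$-manifold $W$, and suppose $X$ is stably parallelizable. Attach an open outer collar to $W$ to obtain $W^+\cong X$. Choose $\rho:W^+\to\R$ with regular value $0$ such that $W=\{\rho\ge0\}$, and put
$$
Y=\{(w,u)\in W^+\times\R: u^2=\rho(w)\}.
$$
This is a compact regular level set, so it is a closed stably parallelizable manifold. The function $u$ on $Y$ has regular value $0$, and $Y\cap\{u<0\}\cong X$.

Embed $Y$ in $(-1,1)^N$, for some large $N>2k$, so that the coordinate $x_1$ is a positive multiple of $u$. The normal bundle is stably trivial and has rank greater than $k$, so it is trivial \cite[\S3]{kervaire}. Choose a smooth map $F:\R^N\to\R^{N-k}$ that equals the fiber coordinate on a closed tubular neighborhood of $Y$. Choose a smooth function $\chi$ that is negative on $Y$ and positive outside a smaller open tube. If $(\tilde F,\tilde\chi)$ is $C^1$-close to $(F,\chi)$ on $[-1,1]^N$, then by Lemma \ref{stability}
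$$
\tilde Y=\{x\in[-1,1]^N:\tilde F(x)=0,\ \tilde\chi(x)\le0\}
$$
is $C^1$-close to $Y$. Along it $D\tilde F$ is onto, $\tilde\chi<0$, and $|x_i|<1$ for all $i$.

Approximate $(F,\chi)$ in $C^1$ on the cube by polynomials. These can be evaluated by affine operations and squarings, since $4vw=(v+w)^2-(v-w)^2$. Replace each squaring by a gate with small $\epsilon$, and let $(\tilde F,\tilde\chi)$ be the result. Now form the mixed system consisting of:
\begin{itemize}
\item unknowns $P^1,\dots,P^N$ with $P^i_j=0$ for $j\ge2$, where we write $x_i=P^i_1$;
\item the tests $T(\pm x_i-1)$;
\item the gates that compute $\tilde F$ and $\tilde\chi$;
\item the equations $\tilde F=0$, which are linear equations on scalars;
\item the test $T(\tilde\chi)$.
\end{itemize}
At any solution, the first tests force $x\in[-1,1]^N$. The gates then determine their unknowns one after another, and the remaining equations force $x\in\tilde Y$. Conversely, for $x\in\tilde Y$ every gate and every test has a unique nondegenerate solution. So the system is regular, and its solution set is a graph over $\tilde Y$.

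Apply Lemma \ref{soften}. By Lemma \ref{stability}(b), on the new solution set $x_1$ has regular value $0$ and $\{x_1<0\}\cong X$. Lemma \ref{cut} with $u=x_1$ finishes the proof.
\end{proof}

\section{Topology of $M$ - one hidden layer}\label{shallow}

\subsection{The classification}
We now consider the fully connected network
\begin{equation}\label{net}
f_\theta(x)=c+\sum_{j=1}^h m_j\,\sigma(w_j\cdot x+b_j),\qquad x\in\R^p,
\end{equation}
with all $n=h(p+2)+1$ parameters free. Let $G$ be the group generated by the permutations of the neurons and, for sigmoid, by the flips
$$
(w_j,b_j,m_j,c)\mapsto(-w_j,-b_j,-m_j,c+m_j).
$$
It acts linearly and preserves $f_\theta$. Its order is $h!$ for softplus and smooLU, and $2^hh!$ for sigmoid, hence also for tanh.

\begin{theorem}\label{main}
Fix a width $h\ge2$ and one of the activations tanh, sigmoid, softplus, smooLU. For a nonempty manifold $X$ of dimension $k\ge1$, the following are equivalent.
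\begin{enumerate}
\item[(1)] $X$ is stably parallelizable and tame.
\item[(2)] $X$ is diffeomorphic to a union of components of $M$, for some feedforward network with this activation and some data with regular labels.
\item[(3)] For some $p$, there are $d=n-k$ distinct inputs in $\R^p$ and a nonempty open set of regular labels with the following property. The locus of global minima of the network \eqref{net} is $M=L^{-1}(0)$, and it is the disjoint union of $|G|$ diffeomorphic copies of $X$, permuted simply transitively by $G$. In particular $M/G\cong X$.
\end{enumerate}
\end{theorem}

Clearly (3) implies (2), and (2) implies (1) by Proposition \ref{necessary}. To pass from (1) to (3), we must freeze the weights that were held fixed in Section \ref{systems}. We cannot overdetermine them, because the labels would then fail to be regular. Instead we first reduce to finitely many possibilities, and then remove the unwanted ones.

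\subsection{Reducing to finitely many possibilities}

\begin{lemma}\label{activation}
On any nonempty open subinterval of $J$ the following hold.
\begin{enumerate}
\item[(a)] The functions $1,\sigma,\sigma',t\sigma'$ are linearly independent.
\item[(b)] If $\sigma(t)=\mu\sigma(\alpha t+\beta)+\delta$, then $(\alpha,\beta)=(1,0)$, or else $\sigma$ is sigmoid and $(\alpha,\beta)=(-1,0)$.
\item[(c)] Distinct real translates of $\sigma'$ whose arguments stay in $J$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
For our three activations, $\lambda=\sigma''/\sigma'$ is respectively
$$
-\tanh(t/2),\qquad \frac1{1+e^t},\qquad \frac1{t^2(1+t)}.
$$
Differentiating a relation $(\alpha t+\beta)\sigma'=\mu\sigma+\delta$ gives $(\alpha t+\beta)\lambda=\mu-\alpha$. As $1/\lambda$ is not affine, all coefficients vanish. This proves (a).

In (b) we get the identity of meromorphic functions $\lambda(t)=\alpha\lambda(\alpha t+\beta)$. So $t\mapsto\alpha t+\beta$ permutes the poles of $\lambda$ and preserves their orders. For smooLU it therefore fixes $0$ and $-1$. In the other cases the poles are the odd multiples of $\pi i$, so $\beta=0$ and $\alpha=\pm1$. For softplus, $\lambda>0$ rules out $\alpha=-1$.

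For (c), $\sigma'|_J$ continues analytically to the complement of a nonempty discrete set of nonremovable singularities on the imaginary axis. So distinct real translates have disjoint singular sets.
\end{proof}

Let $\Omega=\R^\nu$, with $\nu=(h+1)^2$, be the parameter space of \eqref{net} when $p=h$. We write its points as $\omega=(A,b,m,c)$, so that
$$
f_\omega(z)=c+\sum_j m_j\,\sigma\big((Az+b)_j\big).
$$
Let $\Omega^\circ$ be the set where $A$ is invertible and no $m_j$ vanishes. The group $G$ acts freely on it. Put $U_\omega=\{z:Az+b\in J^h\}$. The next lemma is a version of the identifiability theorems of Sussmann \cite{sussmann} and Fukumizu \cite{fukumizu}. We include a proof that covers all our activations.

\begin{lemma}\label{identify}
Let $\omega,\omega'\in\Omega^\circ$.
\begin{enumerate}
\item[(a)] The $\nu$ partial derivatives of $f_\omega$ with respect to $\omega$ are linearly independent functions on $U_\omega$.
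\item[(b)] If $f_{\omega'}=f_\omega$ on a nonempty open subset of $U_\omega$, then $\omega'\in G\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
After an affine change of $z$ we have $A=I$ and $b=0$. Note that $\sigma''$ is nonconstant on every subinterval of $J$.

Up to nonzero factors, the partial derivatives are $1$, $\sigma(z_j)$, $\sigma'(z_j)$ and $z_i\sigma'(z_j)$. Applying $\partial_i\partial_j$ with $i\ne j$ to a linear relation shows that the coefficients of $z_i\sigma'(z_j)$ and $z_j\sigma'(z_i)$ vanish. In what remains the variables separate, and Lemma \ref{activation}(a) gives (a).

For (b), shrink the open set so that the diagonal Hessian of $f_\omega$ is invertible on it. Put $t=A'z+b'$. The same Hessian equals $A'^{\,T}\operatorname{diag}(m_l'\sigma''(t_l))A'$. Hence every $t_l$ lies in $J$, and for $i\ne j$
$$
\sum_l m_l'A'_{li}A'_{lj}\,\sigma''(t_l)=0.
$$
The $t_l$ are independent coordinates, so $A'_{li}A'_{lj}=0$. Thus $A'$ is diagonal after permuting neurons. Separating variables and applying Lemma \ref{activation}(b), we get $A'=I$ and $b'=0$ after flips. Then $m'=m$ and $c'=c$.
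\end{proof}

\begin{lemma}\label{anchors}
There are $\nu$ data points, with inputs in $\R^h$, for which the set $S\subset\Omega$ of exact fits has the following properties.
\begin{enumerate}
\item[(i)] $S$ is a finite subset of $\Omega^\circ$ consisting of nondegenerate solutions. For nearby labels, the only exact fits are the continuations of the points of $S$ given by the inverse function theorem.
\item[(ii)] $S$ contains a point $\omega_0$ with positive output weights such that $A_0A'^{-1}$ has no zero entry for any $\omega'\in S\setminus G\omega_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mathbf z=(z^1,\dots,z^\nu)$ for the inputs, and consider
$$
\mathcal H(\omega,\mathbf z)=\big(f_\omega(z^1),\dots,f_\omega(z^\nu),\mathbf z\big).
$$
This is a smooth definable map between spaces of dimension $N=\nu(h+1)$. Let $O$ be the open set where $\omega\in\Omega^\circ$, $m>0$, and all $z^i\in U_\omega$. By Lemma \ref{identify}(a), $D\mathcal H$ is invertible somewhere in $O$, so $\mathcal H(O)$ has dimension $N$. We remove from it four definable sets of smaller dimension.

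The first is the set of critical values, and the second is the image of the set where $\omega\notin\Omega^\circ$. The third is the set where the cardinality of the fiber is not locally constant. This has smaller dimension because the cardinality takes finitely many values in $\{0,1,\dots,\infty\}$, each on a definable set. Outside these three sets, (i) holds.

For the fourth, consider the triples $(\omega,\omega',\mathbf z)$ such that $(\omega,\mathbf z)\in O$, $\omega'\in\Omega^\circ\setminus G\omega$, the matrix $AA'^{-1}$ has a zero entry, and $f_\omega(z^i)=f_{\omega'}(z^i)$ for all $i$. The pairs $(\omega,\omega')$ form a set of dimension at most $2\nu-1$. Given such a pair, Lemma \ref{identify}(b) confines each $z^i$ to a set of dimension at most $h-1$. So the triples form a set of dimension at most
$$
2\nu-1+\nu(h-1)=N-1.
$$
Remove the corresponding values $\mathcal H(\omega,\mathbf z)$. Every remaining point of $\mathcal H(O)$ satisfies (ii).
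\end{proof}

We call these data points the \emph{anchors}. Let $m_j$ and $c_0$ be the output weights and output bias of $\omega_0$. Choose $0<\eta<\frac12\min m_j$ with $c_0+\eta\ne c'$ for all $\omega'\in S$, and define $s_j\in J$ by $m_j\sigma(s_j)=\eta$. An affine change of the input coordinates preserves (i) and (ii). So we may assume that $A_0=I$ and that the hidden biases of $\omega_0$ are $s_1,\dots,s_h$. Then
$$
f_{\omega_0}=c_0+\eta\,\Phi,
$$
with $\Phi$ as in Section \ref{systems}.

\subsection{Removing the unwanted possibilities}
Say that a network system $\{\Phi(E^i)=r_i\}$ \emph{excludes} $\omega'$ if the equations $f_\omega(E^i)=y_i$ have no common solution whenever $\omega$ is near $\omega'$ and each $y_i$ is near $c_0+\eta r_i$. Every extension of such a system also excludes $\omega'$.

\begin{lemma}\label{exclude}
Each $\omega'\in S\setminus G\omega_0$ is excluded by a stable network system with exactly one solution.
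\end{lemma}

\begin{proof}
By Corollary \ref{isolate}, it suffices to find a network system that excludes $\omega'$ and whose Jacobian is onto at some solution.

We first make an observation. Let $v\in\R^h$ have no zero entry, let $\ell\le h$, and suppose that $Q,Q+v,\dots,Q+(\ell-1)v$ lie in $U_{\omega_0}$. Then after an arbitrarily small change of $Q$, the gradients of $\Phi$ at these $\ell$ points are independent. Indeed, the $j$th column of the $\ell\times h$ matrix of gradients depends only on $Q_j$. By Lemma \ref{activation}(c) its values span $\R^\ell$ as $Q_j$ ranges over any interval. So the first $\ell$ columns can be made independent one at a time.

\smallskip
\emph{Case 1: $h\ge3$.} Put $v=A'^{-1}e_1$, which has no zero entry, and
$$
\Delta_\omega(Q)=\big(f_\omega(Q+v)-f_\omega(Q),\ f_\omega(Q+2v)-f_\omega(Q)\big).
$$
Only the first neuron of $\omega'$ varies in the direction $v$. So $\Delta_{\omega'}$ takes its values in the definable curve
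$$
C=\big\{m_1'\big(\sigma(t+1)-\sigma(t),\ \sigma(t+2)-\sigma(t)\big):t\in\R\big\}.
$$
Since $\sigma$ is Lipschitz, for $\omega$ near $\omega'$ the whole image of $\Delta_\omega$ lies within distance $O(|\omega-\omega'|)$ of $C$.

On the other hand, $\Delta_{\omega_0}$ is a submersion on the nonempty open set where the gradients of $\Phi$ at $Q$, $Q+v$ and $Q+2v$ are independent. As $\overline C$ has empty interior, this set contains a point $\bar Q$ with $\Delta_{\omega_0}(\bar Q)\notin\overline C$. The system
$$
\Phi(Q+iv)=\Phi(\bar Q+iv),\qquad i=0,1,2,
$$
is as required.

\smallskip
\emph{Case 2: $h=2$, and some column of $A'^{-1}$ has entries of opposite signs.} Changing the sign of this column if necessary and perturbing it, we obtain a vector $v$ with entries of opposite signs such that $m_j'(A'v)_j>0$ for $j=1,2$. For all $\omega$ near $\omega'$, the function $f_\omega$ is then nondecreasing in the direction $v$.

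Since $\sigma'$ takes arbitrarily small positive values on $J$, there is $\bar Q\in U_{\omega_0}$ with $\nabla\Phi(\bar Q)\cdot v<0$. After shortening $v$ and moving $\bar Q$ slightly, we have $\Phi(\bar Q+v)<\Phi(\bar Q)$, with independent gradients at the two points. The system $\Phi(Q)=\Phi(\bar Q)$, $\Phi(Q+v)=\Phi(\bar Q+v)$ is as required.

\smallskip
\emph{Case 3: $h=2$, and each column of $A'^{-1}$ has entries of the same sign.} Then each row of $A'$ has entries of opposite signs. We claim that there are an index $j$, a sign $\varsigma=\pm1$ and a constant $C$ such that
\begin{equation}\label{halfplane}
f_\omega(w)=y\quad\Longrightarrow\quad\varsigma\,(Aw)_j\le C
\end{equation}
for all $\omega$ near $\omega'$ and $y$ near $c_0+\eta$.

If $m_1'm_2'<0$, choose $j$ so that $m_j'$ has the sign of $c_0+\eta-c'\neq0$. Then $\sigma((Aw+b)_j)\ge(y-c)/m_j$. The right side is positive and bounded away from $0$, so $(Aw)_j$ is bounded below. For sigmoid this case suffices, because we may replace $\omega'$ by a flip of it. For the other activations, if $m_1'm_2'>0$ then $\sigma((Aw+b)_1)\le(y-c)/m_1$. Since $\sigma$ is unbounded, $(Aw)_1$ is bounded above. This proves the claim.

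Row $j$ of $A'$ has entries of opposite signs, so we can choose $z$ as in Lemma \ref{midpoint} with $\varsigma(A'z)_j>C$. The system \eqref{fence} is then regular and has a solution. It excludes $\omega'$, because averaging \eqref{halfplane} over $w=z\pm Q$ would give $\varsigma(Az)_j\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (1). Take the system that Proposition \ref{realize} gives for $X$. Adjoin, in disjoint sets of unknowns, the system of Lemma \ref{exclude} for each $\omega'\in S\setminus G\omega_0$. The result is a stable network system $\mathcal S$, in unknowns $P^1,\dots,P^q$, with solution set diffeomorphic to $X$.

Put $p=h+q$. The data consist of the anchors, with inputs $(z^i,0)$, and one point
$$
(z,\xi)\to c_0+\eta r
$$
for each equation $\Phi(z+\sum\xi_lP^l)=r$ of $\mathcal S$. Write the parameters as $\theta=(\omega,V)$, where $V$ is the $h\times q$ matrix of weights attached to $\xi$. Then
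$$
f_\theta(z,\xi)=c+\sum_jm_j\,\sigma\big((Az+b+V\xi)_j\big).
$$

Change all the labels by sufficiently small amounts, and let $(\omega,V)\in M$. The anchor equations involve only $\omega$. By Lemma \ref{anchors} they say that $\omega$ is the continuation of some $\omega'\in S$. In particular $A$ is invertible, and $f_\theta(z,\xi)=f_\omega(z+A^{-1}V\xi)$. Since $\mathcal S$ excludes every point of $S\setminus G\omega_0$, we must have $\omega'\in G\omega_0$.

So $M$ is the disjoint union of $|G|$ open and closed pieces, permuted simply transitively by $G$. Consider the piece with $\omega'=\omega_0$. There the remaining equations, viewed as equations in the columns of $V$, are a small perturbation of $\mathcal S$. They are therefore regular, with solution set diffeomorphic to $X$.

Along this piece $DH$ is block triangular. The anchor block is invertible and the other diagonal block is onto, so $DH$ is onto. By symmetry this holds on all of $M$. Hence the labels are regular and $n-d=k$. The inputs are distinct, since equal inputs would give equal rows of $DH$. Finally $M$ is nonempty, so it is the locus of global minima.
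\end{proof}

\subsection{Consequences}

\begin{corollary}\label{examples}
For a network with two hidden neurons and an open set of regular labels, $M/G$ can be
\begin{enumerate}
\item[(a)] any closed orientable surface or $3$-manifold;
\item[(b)] any exotic sphere;
\item[(c)] a closed $4$-manifold with any given finitely presented fundamental group;
\item[(d)] homotopy equivalent to any given finite simplicial complex.
\end{enumerate}
For regular labels, no feedforward network with our activations has $\mathbb{RP}^2$ or $\mathbb{CP}^2$, or the product of either with a manifold, as a component of $M$.
\end{corollary}

\begin{proof}
Closed orientable manifolds of dimension at most $3$ are stably parallelizable, and so are homotopy spheres \cite[Theorem 3.1]{kervaire}. For (c), take the boundary of a smooth regular neighborhood of a presentation complex in $\R^5$. For (d), take the interior of a smooth regular neighborhood of the complex in a Euclidean space. The manifolds in the last sentence have a nonzero Stiefel--Whitney class in degree $1$ or $2$.
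\end{proof}

The construction so far gives no lower bound on $n/d$ beyond $n>d$. A large ratio does not remove the topology, and does not even force $M$ to be unbounded.

\begin{corollary}\label{ratio}
Let $X$ be a closed stably parallelizable manifold of positive dimension, and let $h\ge3$. There are constants $n_0,d_0$ such that for every $r\ge0$, a network of width $h$ with $n=n_0+hr$ parameters and $d=d_0+2r$ data points has
$$
M\cong G\times X\times(S^{h-2})^r
$$
for an open set of regular labels. In particular, $M$ can be compact and nonempty with $n/d$ arbitrarily large.
\end{corollary}

\begin{proof}
The system \eqref{fence} is bounded, and it costs $h$ parameters and two data points. It suffices to find $z\in\R^h$ for which it is regular with solution set $S^{h-2}$. We can then adjoin $r$ copies of it to $\mathcal S$, and $n/d$ tends to $h/2$ as $r\to\infty$.

On $(-\infty,0]$ each $\phi_j$ is convex, with $\phi_j''>0$ where $\phi_j>0$. For sigmoid this uses $\eta<m_j/2$. Define $w<0$ by $\phi_j(w_j)=1/h$, and let $z$ tend to $w$ with $\Phi(z)=1-\epsilon^2$. Solutions of \eqref{fence} lie in the box $\{z\pm Q\le0\}$ and satisfy
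$$
\Phi(z+Q)+\Phi(z-Q)-2\Phi(z)=2\epsilon^2.
$$
The left side is convex on the box, and has a nondegenerate minimum at $Q=0$, uniformly in $\epsilon$. So $Q=\epsilon\hat Q$ with $\hat Q$ bounded. After rescaling, the sum and the difference of the two equations converge in $C^1$ on bounded sets to
$$
\sum_j\phi_j''(w_j)\hat Q_j^2=2,\qquad\sum_j\phi_j'(w_j)\hat Q_j=0.
$$
These cut out $S^{h-2}$ regularly, and Lemma \ref{stability} applies.
\end{proof}

\begin{remark}
The bound $h\ge2$ in Theorem \ref{main} is sharp. If the inputs do not affinely span $\R^p$, then $M$ is invariant under a line of translations. So a compact component requires $d\ge p+1$. For $h=1$ we have $n=p+3$, so a compact component has dimension at most $2$, and $S^3$ does not occur.
\end{remark}

\section{Discussion}

In all our examples the loss has the local structure described in \cite{cooper}. At every global minimum its Hessian is $2\,DH^TDH$, with $d$ positive eigenvalues and $n-d$ zero ones. Theorem \ref{main} shows how little this determines globally. Stable parallelizability holds for any regular fiber of a smooth map between Euclidean spaces, and tameness holds when the map is definable. Being the evaluation map of a neural network, even one of width two, imposes nothing further on a component.

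The simple geometry found in \cite{nguyen, nguyen2, cooper2} comes from comparing the \emph{width} with the number of data points. If $h\ge d$ in \eqref{net}, then the output layer alone supplies a line in $M$ through each point of $M$. Corollary \ref{ratio} shows that no hypothesis on the ratio $n/d$ can replace this one, even for generic labels.

Our notion of genericity is that of \cite{cooper}: the labels vary and the inputs are fixed. The inputs we use are specially designed, and we make no claim about random data. When $X$ is closed, Lemma \ref{stability} shows that its copies also survive small changes of the inputs. So every closed connected stably parallelizable manifold of positive dimension is a component of $M$ for an open set of data sets. We have not shown that no other components appear when the inputs move.

The input dimension in our construction grows with $X$, as it must when the width is fixed. We do not know whether the same classification holds with the roles exchanged, that is, with fixed input dimension and growing width.

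\begin{thebibliography}{99}

\bibitem{akm} M. Abrahamsen, L. Kleist and T. Miltzow, \emph{Training neural networks is $\exists\R$-complete}, NeurIPS 2021.

\bibitem{bert} D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow and S. Weber, \emph{Training fully connected neural networks is $\exists\R$-complete}, NeurIPS 2023, arXiv:2204.01368.

\bibitem{cooper} Y. Cooper, \emph{The loss landscape of overparameterized neural networks}, arXiv:1804.10200.

\bibitem{cooper2} Y. Cooper, \emph{The critical locus of overparameterized neural networks}, arXiv:2005.04210.

\bibitem{patterns} W. M. Czarnecki, S. Osindero, R. Pascanu and M. Jaderberg, \emph{A deep neural network's loss surface contains every low-dimensional pattern}, arXiv:1912.07559.

\bibitem{vdd} L. van den Dries, \emph{Tame topology and o-minimal structures}, Cambridge University Press, 1998.

\bibitem{fukumizu} K. Fukumizu, \emph{A regularity condition of the information matrix of a multilayer perceptron network}, Neural Networks 9 (1996), 871--879.

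\bibitem{km} M. Kapovich and J. J. Millson, \emph{Universality theorems for configuration spaces of planar linkages}, Topology 41 (2002), 1051--1107.

\bibitem{kervaire} M. Kervaire and J. Milnor, \emph{Groups of homotopy spheres: I}, Ann. of Math. 77 (1963), 504--537.

\bibitem{kourganoff} M. Kourganoff, \emph{Universality theorems for linkages in homogeneous surfaces}, arXiv:1407.6815.

\bibitem{nguyen} Q. Nguyen, \emph{On connected sublevel sets in deep learning}, ICML 2019.

\bibitem{nguyen2} Q. Nguyen, \emph{A note on connectivity of sublevel sets in deep learning}, arXiv:2101.08576.

\bibitem{simsek} B. \c{S}im\c{s}ek et al., \emph{Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances}, ICML 2021, arXiv:2105.12221.

\bibitem{sussmann} H. J. Sussmann, \emph{Uniqueness of the weights for minimal feedforward nets with a given input-output map}, Neural Networks 5 (1992), 589--593.

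\bibitem{wilkie} A. J. Wilkie, \emph{Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}, J. Amer. Math. Soc. 9 (1996), 1051--1094.

\bibitem{zhang} L. Zhang, Y. Zhang and T. Luo, \emph{Geometry and local recovery of global minima of two-layer neural networks at overparameterization}, arXiv:2309.00508.

\end{thebibliography}

\end{document}
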